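\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,square]{natbib}

\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ldet}{ldet}
\newcommand{\zplus}{z_{\mathrm{DDGFact}^{+}}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title{The price of not knowing the number\\ of principal components in GMESP}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Machado, Fampa, Lee and Ponte gave a condition under which their augmented factorization relaxation of the generalized maximum-entropy sampling problem (GMESP) has a closed-form solution. GMESP chooses $s$ variables whose $t$ leading principal components have the greatest product of variances, but the closed-form solution does not depend on $t$. We ask how close a single subset can come to solving GMESP itself for all $t\le T$, measuring the loss as a ratio of geometric means. We determine the worst-case loss, up to absolute constants, as a function of $s$, $T$ and the condition number $\chi$ of the covariance matrix. It has order $1+\log\min\{T,\chi\}$ when $T\le s/2$. When $T=s$, it is exactly $s$ for unrestricted $\chi$, and for given $\chi$ its supremum over $s$ has order $\log^2\chi/\log\log\chi$. The worst-case order occurs even on instances where the closed-form solution is optimal for the relaxation for every $t$. More generally, we characterize, up to absolute constants, all of the ways in which the loss can be distributed over the values of $t$. In particular, for a nondecreasing sequence $(r_t)$, a loss of $O(r_t)$ can be guaranteed for all $t\le s/2$ if and only if $\sum_t 1/(t\,r_t)$ converges. The good subsets are maximizers of a weighted sum of logarithms of eigenvalues. Our analysis also gives an efficient procedure for merging solutions computed for different values of $t$.
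\end{abstract}

\section{Introduction}\label{sec:intro}

Let $C$ be the positive-definite covariance matrix of Gaussian variables indexed by $N:=\{1,\ldots,n\}$. For $S\subseteq N$, let $\mu_1(S)\ge\mu_2(S)\ge\cdots$ be the eigenvalues of the principal submatrix $C[S,S]$, and for $t\le|S|$, let
\[
\textstyle z_t(S):=\sum_{i=1}^t\log\mu_i(S).
\]
Given integers $1\le t\le s<n$, the \emph{generalized maximum-entropy sampling problem} is
\begin{equation}\tag{GMESP}\label{GMESP}
z(C,s,t):=\max\{z_t(S)\,:\,S\subseteq N,\ |S|=s\}.
\end{equation}
It models the choice of $s$ variables to be observed, when the observations will later be reduced to $t$ principal components. The case $t=s$ is the maximum-entropy sampling problem (MESP), and the case $t=1$ is sparse principal component analysis (PCA).

Recently, \citet{MFLP} introduced the \emph{augmented generalized factorization bound} for \ref{GMESP}. For $0\le\psi\le\lambda_{\min}(C)$ and $F:=(C-\psi I)^{1/2}$, it is
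\begin{equation}\tag{DDGFact$^+$}\label{DD}
\zplus(C,s,t;\psi):=\max_{x\in[0,1]^n,\ \mathbf{e}^\top x=s}\phi_t\big(\lambda(F^\top\Diag(x)F)+\psi\mathbb{I}_t\big),
\end{equation}
with the notation given at the end of this section. They proved that the bound is nonincreasing in $\psi$ \citep[Sec.~3]{MFLP}. They also gave a closed-form certificate \citep[Sec.~5]{MFLP}: if $\bar S$ indexes $s$ greatest diagonal entries of $C$, and
\begin{equation}\label{eq:cert}
\tr\big((C-\psi I)[\bar S,\bar S]\big)\ \ge\ t\,\lambda_{\max}\big((C-\psi I)[\bar S,\bar S]\big),
\end{equation}
then the characteristic vector of $\bar S$ is optimal for \ref{DD}, with objective value $t\log\big(\frac1t\tr((C-\psi I)[\bar S,\bar S])+\psi\big)$.

The set $\bar S$ does not depend on $t$, and if \eqref{eq:cert} holds for $t=T$, then it holds for all $t\le T$. So one subset can solve the relaxation for a whole range of $t$. A similar property would be valuable for \ref{GMESP} itself, because the number of components worth keeping is usually decided only after the observations have been made. This leads to the question that we study: \emph{how good can one subset be for all $t\le T$ at once?}

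To make the question precise, we define the \emph{loss} of $S$ at $t$ as
\[
\rho_t(S):=\exp\Big(\frac{z(C,|S|,t)-z_t(S)}{t}\Big)\ \ge\ 1.
\]
This is the factor by which the geometric mean of the $t$ leading variances falls short of its optimal value. For $1\le T\le s$ and $1\le\chi\le\infty$, the \emph{price of not knowing $t$} is
\[
R(s,T,\chi):=\sup_{C}\ \min_{|S|=s}\ \max_{1\le t\le T}\ \rho_t(S),
\]
where the supremum is over all positive-definite $C$, of any order $n>s$, with $\lambda_{\max}(C)/\lambda_{\min}(C)\le\chi$. Throughout, we let
\[
K:=s-T+1 .
\]

\medskip
\noindent{\bf Organization and contributions.}

Our first contribution is a description of the possible trade-offs among the values of $t$ (Theorems~\ref{thm:suff} and~\ref{thm:nec}). Up to absolute constants, the losses that can be guaranteed for every $C$ are those that are at least
\[
\frac{s}{t\,(1+Kv_t)},\qquad t=1,\ldots,T,
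\]
for some $v_1\ge\cdots\ge v_T\ge0$ with $\sum_t v_t\le1$. Each such guarantee is met by maximizing $\sum_{i\le T}w_i\log\mu_i(S)$, for explicit weights $w$ that do not depend on $C$. As a consequence, we obtain a series test for guarantees that depend only on $t$ (Corollary~\ref{cor:series}). For example, the variables can always be ranked so that, for all $s$ and all $t\le s/8$, the first $s$ of them have loss $O(\log^{1.1}(2t))$ at $t$. This is false with $O(\log(2t))$.

Our second contribution is the order of the price, for all values of the parameters (Theorem~\ref{thm:price}). Without a bound on the condition number,
\[
R(s,T,\infty)=\Theta\Big(\frac sK\,\big(1+\log\min\{T,K\}\big)\Big),
\]
and $R(s,s,\infty)=s$ exactly. A finite $\chi$ has two effects. It enters the minimum, and it acts as if $K$ were at least of order $s\log\log\chi/\log\chi$. Hence
\[
\sup_{s,T}R(s,T,\chi)=\Theta\Big(\frac{\log^2\chi}{\log\log\chi}\Big),\qquad\text{for }\chi\ge16 .
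\]
The matrices giving the lower bound in Theorem~\ref{thm:price} satisfy \eqref{eq:cert} for all $t$ and $\psi$. Thus a common optimal solution of all of the relaxations does not lower the order of the price.

Finally, we give algorithmic versions (Theorem~\ref{thm:merge} and Corollary~\ref{cor:round}). Subsets computed separately for $t=1,\ldots,T$, by any method, can be merged efficiently, with the trade-offs above holding relative to those subsets. Moreover, we can efficiently find one subset whose objective value is within $t\log(s/t)+9t$ of the \ref{DD} bound for every $t\le s$. The term $t\log(s/t)$ is needed even when $t$ is known.

Section~\ref{sec:exchange} proves the exchange inequality behind our upper bounds. Section~\ref{sec:profiles} treats the trade-offs, Section~\ref{sec:price} the price, and Section~\ref{sec:alg} the algorithms. Section~\ref{sec:outlook} lists what remains open, and Appendix~\ref{sec:app} has a postponed calculation.

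\medskip
\noindent{\bf Literature.}

For the origin of \ref{GMESP} and its spectral bound, see \citep{LeeLind}. Convex relaxations were developed in \citep{PFL,PAFL,MFLP}, building on bounds for MESP such as those of \citep{Nikolov,LiXie,Li}. All of these works take $t$ as given. In numerical linear algebra, the product of the leading singular values is called the projective volume; see \citep{Osinsky}.

We are not aware of earlier work on our question. The best guarantees that we can extract from known methods come from rank-revealing factorizations. By \citep{GuEisenstat}, an optimal solution of MESP has loss at most $1+s(n-s)$ at every $t$. The greedy pivoting rule of \citep{BusingerGolub} has loss at most $s$ at every $t$, by a standard argument that we recall in Proposition~\ref{prop:Ts}. Our results replace $s$ by $O(1+\log T)$ when $T\le s/2$, and they show that $s$ cannot be improved when $T=s$.

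The idea of one solution that is good for many objectives is well established. \citet{GoelMeyerson} obtained logarithmic guarantees for symmetric concave utilities on convex sets; see \citep{GMS} for later developments. That theory does not apply here, because the feasible set is discrete and the sum of the logarithms of the $t$ \emph{greatest} eigenvalues is not concave. In design theory, weighted sums of log-determinants have long been used when the regression model is uncertain \citep{Lauter}, and so have maximin efficiencies \citep{DetteFranke}. Our weighted objective is a spectral analogue of the former.

Removing vectors one at a time while controlling a single criterion is also a known technique; see \citep{deHoog,AvronBoutsidis}. The distribution in the proof of Lemma~\ref{lem:delete} is one step of the reverse iterative volume sampling of \citep{DW}. What we add is that this step controls all of the partial products of eigenvalues together.

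\medskip
\noindent{\bf Further notation.}
Logarithms are natural, $e$ is their base, and $H_L:=\sum_{i=1}^L1/i$. We write $\mathbf{e}$ for an all-ones vector, $J_q$ for the all-ones matrix of order $q$, and $\oplus$ for the direct sum. The vector $\mathbb{I}_t$ consists of $t$ ones followed by zeros, and $\lambda(X)$ lists the eigenvalues of $X$ in nonincreasing order. For a nonincreasing $y\ge0$, the function of \citep{Nikolov} appearing in \ref{DD} is $\phi_t(y):=\sum_{i\le\iota}\log y_i+(t-\iota)\log\bar y$, where $\bar y:=\frac1{t-\iota}\sum_{i>\iota}y_i$, and $\iota\in\{0,\ldots,t-1\}$ is the unique index with $y_\iota>\bar y\ge y_{\iota+1}$ (taking $y_0:=+\infty$).

We use two classical facts repeatedly. By \emph{interlacing}, $\mu_i(S)\le\mu_i(S')$ whenever $S\subseteq S'$ and $i\le|S|$, and all of these numbers lie in $[\lambda_{\min}(C),\lambda_{\max}(C)]$; see \citep[Sec.~4.3]{HJ}. \emph{Carleman's inequality} \citep[Thm.~334]{HLP} states that
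\begin{equation}\label{eq:carleman}
\textstyle\sum_{t=1}^L(a_1\cdots a_t)^{1/t}\le e\sum_{i=1}^La_i\,,\qquad\text{for }a_1,\ldots,a_L\ge0 .
\end{equation}

\section{A weighted objective and an exchange inequality}\label{sec:exchange}

In this section, we show that a subset that is poor for some $t$ can be improved with respect to a weighted objective. The improving move inserts a small set that is good for $t$, and then deletes indices until the cardinality is restored. The difficulty is that an index that is cheap to delete for one value of $t$ may be indispensable for another.

\begin{definition}\label{def:Phi}
Let $w_1\ge\cdots\ge w_T>0$. For $A\subseteq N$ with $|A|\ge T$, let
\[
\textstyle\Phi_w(A):=\sum_{i=1}^Tw_i\log\mu_i(A)=\sum_{t=1}^T(w_t-w_{t+1})\,z_t(A),
\]
where $w_{T+1}:=0$. A step of \emph{greedy deletion} removes from $A$ an index $j$ that maximizes $\Phi_w(A\setminus\{j\})$.
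\end{definition}

\begin{lemma}[Deletion]\label{lem:delete}
Let $T\le m\le q=|A|$, and let $A'$ be the subset of cardinality $m$ obtained from $A$ by greedy deletion. Then
\[
\Phi_w(A)-\Phi_w(A')\ \le\ \sum_{i=1}^Tw_i\log\frac{q-T+i}{m-T+i}\,.
\]
\end{lemma}

\begin{proof}
The right-hand side telescopes, so it suffices to consider $m=q-1\ge T$. Let $C[A,A]=U\Diag(\mu(A))U^\top$, where $U$ is orthogonal and has rows indexed by $A$. For $j\in A$ and $t\le T$, let $\ell_{jt}:=\sum_{i=1}^tU_{ji}^2$\,. Then
\[
\textstyle 0\le\ell_{j1}\le\cdots\le\ell_{jT}\le1\qquad\text{and}\qquad\sum_{j\in A}\ell_{jt}=t .
\]
Fix $j$ and $t$. Let $V$ consist of the first $t$ columns of $U$, with row $j$ removed, and let $D:=\Diag(\mu_1(A),\ldots,\mu_t(A))$. We have $C[A\setminus\{j\},A\setminus\{j\}]\succeq VDV^\top$. The product of the $t$ greatest eigenvalues of $VDV^\top$ is $\det(D)\det(V^\top V)=\det(D)(1-\ell_{jt})$. Hence, if $\ell_{jt}<1$, then
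\begin{equation}\label{eq:onestep}
z_t(A)-z_t(A\setminus\{j\})\le\log\frac1{1-\ell_{jt}}\,.
\end{equation}

Now choose $j$ at random, with probability $p_j:=(1-\ell_{jT})/(q-T)$. This distribution does not depend on $t$. As $1-\ell_{jT}\le1-\ell_{jt}$\,, we have for every $t\le T$ that
\[
\mathbb{E}\,\frac1{1-\ell_{jt}}=1+\sum_{j:\,p_j>0}p_j\,\frac{\ell_{jt}}{1-\ell_{jt}}\le1+\frac1{q-T}\sum_{j\in A}\ell_{jt}=\frac{q-T+t}{q-T}\,.
\]
By \eqref{eq:onestep} and Jensen's inequality,
\[
\mathbb{E}\big[z_t(A)-z_t(A\setminus\{j\})\big]\le\log\frac{q-T+t}{q-T}=\sum_{i=1}^t\log\frac{q-T+i}{q-1-T+i}\,.
\]
Multiplying by $w_t-w_{t+1}\ge0$ and summing over $t$, we see that the claimed inequality holds in expectation. Therefore it holds for the best choice of $j$.
\end{proof}

\begin{corollary}[Shrinking]\label{cor:shrink}
Let $t\le m\le s=|A|$. Greedy deletion with respect to $z_t$ gives $E\subseteq A$ with $|E|=m$ and
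\[
z_t(A)-z_t(E)\ \le\ \log\frac{\binom st}{\binom mt}\ \le\ t\log\min\Big\{\frac{es}{m},\ \frac{s}{m-t+1}\Big\}.
\]
\end{corollary}

\begin{proof}
Apply Lemma~\ref{lem:delete} with $T:=t$ and $w:=\mathbf{e}$, and note that $\prod_{i=1}^t\frac{s-t+i}{m-t+i}=\binom st/\binom mt$. Each factor is at most $s/(m-t+1)$. Moreover, $\binom st\le(es/t)^t$ and $\binom mt\ge(m/t)^t$.
\end{proof}

For given $s$, $T$ and $w$, we define
\[
\eta(m):=\sum_{i=1}^Tw_i\log\Big(1+\frac m{s-T+i}\Big).
\]

\begin{lemma}[Exchange]\label{lem:exchange}
Let $S,E\subseteq N$ with $|S|=s\ge T$, and let $t\le\min\{T,|E|\}$. Let $S'$ be the subset of cardinality $s$ obtained from $S\cup E$ by greedy deletion. Then
\[
w_t\big(z_t(E)-z_t(S)\big)\ \le\ \eta(|E|)+\Phi_w(S')-\Phi_w(S).
\]
In particular, if $S$ maximizes $\Phi_w$ over the subsets of cardinality $s$, then $z_t(E)-z_t(S)\le\eta(|E|)/w_t$\,.
\end{lemma}

\begin{proof}
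By interlacing, the numbers $\log\mu_i(S\cup E)-\log\mu_i(S)$ are nonnegative, and $z_t(S\cup E)\ge z_t(E)$. As $w$ is positive and nonincreasing,
\[
\Phi_w(S\cup E)-\Phi_w(S)\ \ge\ w_t\big(z_t(S\cup E)-z_t(S)\big)\ \ge\ w_t\big(z_t(E)-z_t(S)\big).
\]
Because $|S\cup E|\le s+|E|$, Lemma~\ref{lem:delete} gives $\Phi_w(S\cup E)\le\Phi_w(S')+\eta(|E|)$.
\end{proof}

\section{Attainable loss profiles}\label{sec:profiles}

In this section, we place no restriction on the condition number, and we allow the guaranteed loss to vary with $t$.

\begin{definition}\label{def:attainable}
Let $1\le T\le s$. A \emph{profile} $(R_1,\ldots,R_T)\in\mathbb{R}^T$ is \emph{attainable} if, for every positive-definite $C$ of order $n>s$, there is a subset $S$ of cardinality $s$ with $\rho_t(S)\le R_t$ for all $t\le T$. We let
\[
\textstyle\mathcal{V}_T:=\{v\in\mathbb{R}^T:\ v_1\ge\cdots\ge v_T\ge0,\ \sum_{t=1}^Tv_t\le1\}.
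\]
\end{definition}

\subsection{A sufficient condition}

With each $v\in\mathcal{V}_T$\,, we associate the weights and cardinalities
\begin{equation}\label{eq:weights}
w_t:=v_t+\frac1{\sqrt{Kt}}\,,\qquad m_t:=\max\{t,\lfloor Ktv_t\rfloor\},\qquad t=1,\ldots,T.
\end{equation}
Informally, $v$ distributes the $s-T$ spare indices among the values of $t$. The square-root term ensures that an exchange of $t$ indices is affordable even when there are no spare indices.

\begin{lemma}\label{lem:estimate}(proof in Appendix)
For $v\in\mathcal{V}_T$ and $t\le T$, the quantities in \eqref{eq:weights} satisfy
\[
\tfrac13\,t(1+Kv_t)\le m_t\le s\qquad\text{and}\qquad\eta(m_t)\le(2\pi+1)\,t\,w_t\,.
\]
\end{lemma}

\begin{theorem}[Guarantee for the weighted objective]\label{thm:suff}
Let $v\in\mathcal{V}_T$\,, let $w$ be given by \eqref{eq:weights}, and let $S$ maximize $\Phi_w$ over the subsets of cardinality $s$. Then
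\[
\rho_t(S)\ \le\ e^{10}\,\frac{s}{t\,(1+Kv_t)},\qquad t=1,\ldots,T.
\]
\end{theorem}

\begin{proof}
Fix $t$. Applying Corollary~\ref{cor:shrink} to an optimal solution of \ref{GMESP}, we obtain $E$ with $|E|=m_t$ and $z(C,s,t)-z_t(E)\le t\log(es/m_t)$. By Lemmas~\ref{lem:exchange} and~\ref{lem:estimate}, $z_t(E)-z_t(S)\le(2\pi+1)t$. Therefore
\[
\rho_t(S)\le e^{2\pi+2}\,\frac s{m_t}\le3e^{2\pi+2}\,\frac s{t(1+Kv_t)}\,,
\]
and $3e^{2\pi+2}<e^{9.4}$.
\end{proof}

\subsection{A matching necessary condition}

The next example shows that solving \ref{GMESP} for one well-chosen value of $t$ cannot replace the weighted objective. It also supplies the converse of Theorem~\ref{thm:suff}.

\begin{example}\label{ex:groups}
For $\epsilon\ge0$, let $C_\epsilon:=(J_{s+1}\oplus\cdots\oplus J_{s+1})+\epsilon I$, with $T$ blocks. This describes $T$ independent groups of nearly identical variables. Suppose that $S$ takes $a_1\ge\cdots\ge a_T$ indices from the groups, in some order. Then $\mu_i(S)\to a_i$ as $\epsilon\to0$, for $i\le T$. So, for small $\epsilon$, an optimal solution for $t$ divides its $s$ indices as evenly as possible among exactly $t$ groups. If $t<T$, then its loss at $T$ is unbounded as $\epsilon\to0$. If $t=T$, then its loss at $1$ tends to $s/\lceil s/T\rceil\ge T/2$.\hfill$\clubsuit$
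\end{example}

\begin{lemma}\label{lem:groups}
If $(R_1,\ldots,R_T)$ is attainable, then there are integers $a_1\ge\cdots\ge a_T\ge1$, with sum $s$, such that
\[
G_t:=(a_1\cdots a_t)^{1/t}\ \ge\ \frac{\lfloor s/t\rfloor}{R_t}\,,\qquad t=1,\ldots,T.
\]
\end{lemma}

\begin{proof}
There are finitely many subsets, so one subset $S$ attains the profile for the matrices $C_\epsilon$ along a sequence $\epsilon\downarrow0$. Let $a_1\ge\cdots\ge a_T\ge0$ be as in Example~\ref{ex:groups}. Taking at least $\lfloor s/t\rfloor$ indices from each of $t$ groups shows that $z(C_\epsilon,s,t)\ge t\log\lfloor s/t\rfloor$. The inequalities follow in the limit, and the one for $t=T$ forces $a_T\ge1$.
\end{proof}

\begin{theorem}[Necessary condition for attainability]\label{thm:nec}
If $(R_1,\ldots,R_T)$ is attainable, then there is a $v\in\mathcal{V}_T$ such that
\[
R_t\ \ge\ \frac1{4e}\cdot\frac{s}{t\,(1+Kv_t)},\qquad t=1,\ldots,T.
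\]
\end{theorem}

\begin{proof}
Let $a_t$ and $G_t$ be as in Lemma~\ref{lem:groups}. As every $a_i$ is at least $1$, we have $a_1+\cdots+a_t\le s-(T-t)<K+t$. Let $L:=\min\{T,K\}$, and define $v_t:=G_t/(2eK)$ for $t\le L$, and $v_t:=0$ for $t>L$. The sequence $G_t$ is nonincreasing, and \eqref{eq:carleman} gives $\sum_{t\le L}G_t\le e(K+L)\le2eK$. Hence $v\in\mathcal{V}_T$\,.

If $t>L$, then $t>K$, and the arithmetic--geometric mean inequality gives $G_t\le(K+t)/t\le2$. Thus $G_t\le2e(1+Kv_t)$ for every $t\le T$. The result follows, because $R_t\ge\lfloor s/t\rfloor/G_t\ge s/(2tG_t)$.
\end{proof}

\subsection{Guarantees that depend only on $t$}

We can now decide which guarantees hold uniformly in $s$. With the usual doubling argument, the same criterion applies when $s$ is unknown as well.

\begin{corollary}[A series test]\label{cor:series}
For a nondecreasing sequence $r_1,r_2,\ldots$ of positive numbers, the following are equivalent.
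\begin{enumerate}
\item[($i$)] $\sum_{t\ge1}1/(t\,r_t)<\infty$.
\item[($ii$)] There is a constant $c$ such that, for every $C$ and every $s<n$, some subset $S$ of cardinality $s$ satisfies $\rho_t(S)\le c\,r_t$ for all $t\le s/2$.
\item[($iii$)] There is a constant $c$ such that, for every $C$, there is an ordering of $N$ whose initial segments $N_s$\,, with $|N_s|=s$, satisfy $\rho_t(N_s)\le c\,r_t$ for all $s<n$ and all $t\le s/8$.
\end{enumerate}
\end{corollary}

\begin{proof}
Assume ($i$), let $\sigma$ be the sum of the series, and let $s\ge2$. Apply Theorem~\ref{thm:suff} with $T:=\lfloor s/2\rfloor$ and $v_t:=1/(\sigma tr_t)$. As $K>s/2$, we obtain ($ii$) with $c:=2e^{10}\sigma$.

Assume ($ii$). For each $j\ge1$ with $2^j<n$, let $S_j$ be the subset that it provides for cardinality $2^j$. List the elements of $S_1$, then the new elements of $S_2$, and so on, and then the rest of $N$. Given $8\le s<n$, choose $j$ with $2^{j+1}\le s<2^{j+2}$. Then $S_j\subseteq N_s$\,, and $t\le s/8$ implies $t\le2^j/2$. Corollary~\ref{cor:shrink} gives $z(C,s,t)\le z(C,2^j,t)+t\log(4e)$. Hence $\rho_t(N_s)\le4e\,\rho_t(S_j)\le4ec\,r_t$\,, which gives ($iii$).

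Assume ($iii$). For every $T$, the profile $(cr_1,\ldots,cr_T)$ is attainable with $s:=8T$. Lemma~\ref{lem:groups} and \eqref{eq:carleman} give $\sum_{t\le T}s/(2ctr_t)\le\sum_{t\le T}G_t\le es$. So the partial sums of the series are at most $2ec$.
\end{proof}

\section{The price of not knowing $t$}\label{sec:price}

We return to guarantees that are the same for all $t\le T$. We first note that such a guarantee carries over to other criteria.

\begin{remark}\label{rem:other}
Suppose that $|S|=s$ and $\rho_t(S)\le R$ for all $t\le T$. Then, for every $S'$ of cardinality $s$, the vector $(\log\mu_i(S'))_{i\le T}$ is weakly majorized by $(\log(R\mu_i(S)))_{i\le T}$\,. By the Tomi\'c--Weyl inequality (see \citep{MOA}),
\[
\textstyle\sum_{i=1}^t\varphi(\mu_i(S'))\le\sum_{i=1}^t\varphi(R\,\mu_i(S)),\qquad t\le T,
\]
whenever $u\mapsto\varphi(e^u)$ is convex and nondecreasing. The choice $\varphi(y):=\log(y+\psi)$ shows that the same $S$ has loss at most $R$ for every matrix $C+\psi I$ with $\psi\ge0$. The choice $\varphi(y):=y$ shows that $S$ is within a factor $R$ of optimal for the total variance explained by $t$ components.
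\end{remark}

\subsection{Two special cases}

For $T=s$ the price can be determined exactly, and for $s$ much greater than $T$ it can be determined with small constants.

\begin{proposition}[The case $T=s$]\label{prop:Ts}
$R(s,s,\infty)=s$.
\end{proposition}

\begin{proof}
For the upper bound, we use greedy pivoting. Let $A_0:=\emptyset$ and $C^{(1)}:=C$. For $i=1,\ldots,s$, let $d_i$ be the greatest diagonal entry of $C^{(i)}$, obtain $A_i$ by adding its index to $A_{i-1}$\,, and let
\[
C^{(i+1)}:=C-C[N,A_i]\,C[A_i,A_i]^{-1}C[A_i,N]\succeq0 .
\]
The matrix $C-C^{(i)}$ has rank $i-1$. So, by Weyl's inequality, every $S'$ of cardinality $s$ satisfies $\mu_i(S')\le\lambda_{\max}(C^{(i)}[S',S'])\le\tr(C^{(i)}[S',S'])\le s\,d_i$\,. On the other hand, $z_t(A_s)\ge\ldet(C[A_t,A_t])=\sum_{i\le t}\log d_i$\,. Hence $\rho_t(A_s)\le s$ for all $t\le s$.

For the lower bound, note that when $T=s$, all of the integers $a_i$ in Lemma~\ref{lem:groups} equal $1$. So every attainable profile has $R_1\ge s$.
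\end{proof}

\begin{proposition}[The case of large $s$]\label{prop:large}
If $K>TH_T$\,, then
\[
\frac{H_T}{e}\cdot\frac Ks\ \le\ R(s,T,\infty)\ \le\ eH_T\cdot\frac{s}{K-TH_T}\,,
\]
and the upper bound is met by every maximizer of $\sum_{i=1}^T\frac1i\log\mu_i(S)$ over the subsets of cardinality $s$.
\end{proposition}

\begin{proof}
Let $w_i:=1/i$ and $m:=\lfloor K/H_T\rfloor$, so that $T\le m\le s$. Then $\eta(m)\le H_Tm/K\le1=tw_t$\,. Corollary~\ref{cor:shrink} and Lemma~\ref{lem:exchange} show that a maximizer $S$ has $\rho_t(S)\le es/(m-T+1)$ for all $t\le T$. The upper bound follows from $m+1>K/H_T$\,.

Next, apply Lemma~\ref{lem:groups} to the constant profile $R_t:=R(s,T,\infty)$. As $\lfloor s/t\rfloor\ge(s-t+1)/t\ge K/t$, inequality \eqref{eq:carleman} gives $KH_T/R(s,T,\infty)\le es$.
\end{proof}

\subsection{The general case}

By interlacing, $1\le R(s,T,\chi)\le\chi$. Thus we may restrict attention to $\chi\ge16$, in which case $\log\log\chi\ge1$.

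\begin{theorem}[The order of the price]\label{thm:price}
Let $1\le T\le s$ and $16\le\chi\le\infty$. Let
\[
\delta:=\frac{\log\log\chi}{2\log\chi}\,,\qquad\hat K:=\max\{K,\lfloor\delta s\rfloor+1\},\qquad
\Lambda:=\frac s{\hat K}\,\big(1+\log\min\{T,\hat K,\chi\}\big),
\]
with $\delta:=0$ if $\chi=\infty$. Then
\[
e^{-7}\Lambda\ \le\ R(s,T,\chi)\ \le\ e^{11}\Lambda .
\]
Moreover, the lower bound holds for a matrix that satisfies \eqref{eq:cert} for all $t\le s$ and all $\psi\in[0,\lambda_{\min}(C)]$, with the same set $\bar S$.
\end{theorem}

\begin{proof}
We have $\delta\le1/(2e)$ and $\delta s<\hat K\le s$. Let $\hat T:=s-\hat K+1$, so that $1\le\hat T\le T$. In steps 1--3, we prove the upper bound by applying Theorem~\ref{thm:suff} with $(\hat T,\hat K)$ in place of $(T,K)$, for one of two choices of $v$. In steps 4--6, we prove the lower bound.

\smallskip
1. \emph{Harmonic weights.} Let $L:=\min\{\hat T,\hat K\}$, and let $v_t:=1/(tH_L)$ for $t\le L$, and $v_t:=0$ otherwise. For $t\le L$, we have $t(1+\hat Kv_t)\ge\hat K/H_L$\,. The same holds for $L<t\le\hat T$, because then $t>\hat K$. So Theorem~\ref{thm:suff} gives a subset $S$ with
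\[
\rho_t(S)\le e^{10}\,\frac s{\hat K}\,H_L\le e^{10}\,\frac s{\hat K}\,\big(1+\log\min\{T,\hat K\}\big),\qquad t\le\hat T.
\]

2. \emph{Weights adapted to the instance.} Suppose that $\chi<\infty$. The numbers $z(C,s,t)/t-\log\lambda_{\min}(C)$ lie in $[0,\log\chi]$. Partition $\{1,\ldots,\hat T\}$ according to their integer parts. There are $p\le1+\log\chi$ nonempty classes; let $t_1,\ldots,t_p$ be their greatest elements. The vector $v:=\frac1p\sum_{j=1}^p\mathbb{I}_{t_j}/t_j$ is in $\mathcal{V}_{\hat T}$\,, and $t_jv_{t_j}\ge1/p$. So Theorem~\ref{thm:suff} gives a subset $S$ with $\rho_{t_j}(S)\le e^{10}ps/\hat K$ for all $j$. If $t$ is in the class of $t_j$\,, then $z(C,s,t)/t\le1+z(C,s,t_j)/t_j$\,. Also $z_t(S)/t\ge z_{t_j}(S)/t_j$\,, because $t\le t_j$\,. Hence
\[
\rho_t(S)\le e\,\rho_{t_j}(S)\le e^{11}\,\frac s{\hat K}\,(1+\log\chi),\qquad t\le\hat T.
\]

3. \emph{The remaining values of $t$.} One of steps 1 and 2 gives $S$ with $\rho_t(S)\le e^{11}\Lambda$ for all $t\le\hat T$. In both cases, Theorem~\ref{thm:suff} also gives $\rho_{\hat T}(S)\le e^{10}s/\hat T$. Suppose that $\hat T<t\le T$. Then $\hat K=\lfloor\delta s\rfloor+1\ge2$. Therefore $\chi<\infty$, $\hat K\le2\delta s$, and $\hat T\ge(1-\delta)s\ge s/2$. By interlacing,
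\[
z(C,s,t)-z_t(S)\le z(C,s,\hat T)-z_{\hat T}(S)+(t-\hat T)\log\chi ,
\]
and $(t-\hat T)/t\le(s-\hat T)/s\le\delta$. Thus $\rho_t(S)\le\rho_{\hat T}(S)\chi^\delta\le2e^{10}\chi^\delta$. With $u:=\sqrt{\log\chi}$, we have $\chi^\delta=u$ and $\delta u=(\log u)/u\le1/e$. Hence
\[
\rho_t(S)\le2e^9/\delta\le4e^9s/\hat K\le e^{11}\Lambda .
\]

4. \emph{The instance.} For all sufficiently large finite $\chi$, the value of $\Lambda$ is the same as for $\chi=\infty$. So we may assume that $\chi<\infty$. Now let
\[
L:=\big\lfloor\min\{T,\hat K,\chi^{1/4}\}\big\rfloor,\qquad B:=I_s+\tfrac{\chi-1}{s}J_s\,,\qquad b:=\max\big\{\sqrt\chi,\ 1+\tfrac{\chi-1}s\big\},
\]
and let $C:=B\oplus\cdots\oplus B\oplus bI_s$\,, with $L\ge1$ copies of $B$. All eigenvalues of $C$ lie in $[1,\chi]$. The index set $\bar S$ of the last block carries $s$ greatest diagonal entries of $C$. For it, \eqref{eq:cert} reads $s(b-\psi)\ge t(b-\psi)$, which holds for all $t\le s$ and $\psi\le\lambda_{\min}(C)$.

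Let $S$ be any subset of cardinality $s$. Let $R:=\max_{t\le T}\rho_t(S)$ and $M:=|S\setminus\bar S|$.

\smallskip
5. \emph{Two estimates for $M$.} Small values of $t$ force $M$ to be large. For $t\le L$, taking $\lfloor s/t\rfloor$ indices from each of $t$ copies of $B$ yields $t$ eigenvalues equal to $1+(\chi-1)\lfloor s/t\rfloor/s\ge\chi/(2t)$. Hence $(\mu_1(S)\cdots\mu_t(S))^{1/t}\ge\chi/(2tR)$. Moreover, $C[S,S]\preceq bI+P$ for a matrix $P\succeq0$ with $\tr(P)\le\chi M/s$. So \eqref{eq:carleman} gives
\[
\frac{\chi H_L}{2R}\le e\sum_{i=1}^L\mu_i(S)\le e\Big(Lb+\frac{\chi M}s\Big).
\]
As $b\le\sqrt\chi+\chi/s$ and $L\le\chi^{1/4}$, it follows that
\begin{equation}\label{eq:Mlarge}
\frac{H_L}{2eR}\le\chi^{-1/4}+\frac{L+M}s\,.
\end{equation}
The value $t=T$ forces $M$ to be small. All eigenvalues of $C[S,S]$ are at least $1$, and every principal minor of $B$ is at most $\chi\le b^2$. Hence $z_T(S)\le\ldet(C[S,S])\le(2L+s-M)\log b$. As $z(C,s,T)\ge z_T(\bar S)=T\log b$, we obtain
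\begin{equation}\label{eq:Msmall}
M\le s-T+2L+\frac{T\log R}{\log b}\le3\hat K+\frac{2s\log R}{\log\chi}\,.
\end{equation}

6. \emph{Conclusion.} Suppose first that $R\le\log^2\chi$. Then $2\log R/\log\chi\le8\delta$. Also $\chi^{1/4}\ge\frac e4\log\chi$, which gives $\chi^{-1/4}\le3\delta$. Combining \eqref{eq:Mlarge} and \eqref{eq:Msmall} with $L\le\hat K$ and $\delta<\hat K/s$, we get $H_L/(2eR)\le4\hat K/s+11\delta\le15\hat K/s$. That is,
\begin{equation}\label{eq:Rlower}
R\ge\frac1{30e}\cdot\frac s{\hat K}\,H_L\,.
\end{equation}
If $R>\log^2\chi$, then \eqref{eq:Rlower} holds as well, because $sH_L/\hat K\le(1+\frac14\log\chi)/\delta\le2\log^2\chi$.

Finally, $H_L\ge1$ and $H_L\ge\log(L+1)\ge\frac14\log\min\{T,\hat K,\chi\}$. So $5H_L\ge1+\log\min\{T,\hat K,\chi\}$, and $R\ge\Lambda/(150e)\ge e^{-7}\Lambda$.
\end{proof}

\begin{corollary}\label{cor:regimes}
For $\chi\ge16$, the following hold, with absolute constants.
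\begin{enumerate}
\item[($i$)] If $T\le s/2$, then $R(s,T,\chi)=\Theta(1+\log\min\{T,\chi\})$.
\item[($ii$)] If $\chi<\infty$, then $\sup_{s,T}R(s,T,\chi)=\sup_sR(s,s,\chi)=\Theta(\log^2\chi/\log\log\chi)$.
\end{enumerate}
\end{corollary}

\begin{proof}
For ($i$), we have $T\le s/2<\hat K\le s$. For ($ii$), note that $R$ is nondecreasing in $T$. We always have $\Lambda\le(1+\log\chi)/\delta$, and $\Lambda$ tends to this value as $T=s\to\infty$.
\end{proof}

\section{Constructing the subset}\label{sec:alg}

Maximizing $\Phi_w$ is NP-hard, as the case $T=1$ is sparse PCA. However, the proof of Theorem~\ref{thm:suff} uses optimality only against $T$ specific moves, so a local search is enough.

Let $v\in\mathcal{V}_T$\,, let $w$ and $m_t$ be given by \eqref{eq:weights}, and let $E_1,\ldots,E_T\subseteq N$ satisfy $|E_t|=m_t$\,. The \emph{merging procedure} starts from any subset $S$ of cardinality $s$. For each $t$, it reduces $S\cup E_t$ to a subset $S'$ of cardinality $s$ by greedy deletion. If some $t$ gives $\Phi_w(S')>\Phi_w(S)+w_T/2$, then it replaces $S$ by $S'$ and repeats. Otherwise, it returns $S$. In the next theorem, $\chi$ is the condition number of $C$. For rational $C$, its logarithm is polynomially bounded in the size of the input.

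\begin{theorem}[Merging]\label{thm:merge}
The merging procedure computes the eigenvalues of $O(s^3T(1+\log\chi))$ matrices of order at most $2s$, and its output satisfies
\begin{equation}\label{eq:merge}
z_t(S)\ge z_t(E_t)-(2\pi+\tfrac32)\,t,\qquad t=1,\ldots,T.
\end{equation}
In particular, let $S_1,\ldots,S_T$ be any subsets of cardinality $s$, and obtain $E_t$ from $S_t$ as in Corollary~\ref{cor:shrink}. Then
\[
z_t(S)\ \ge\ z_t(S_t)-t\log\frac{e^{10}s}{t\,(1+Kv_t)}\,,\qquad t=1,\ldots,T.
\]
\end{theorem}

\begin{proof}
The values of $\Phi_w$ lie in an interval of length $(\sum_iw_i)\log\chi$. We have $\sum_iw_i\le1+2\sqrt{T/K}$ and $w_T\ge1/\sqrt{KT}$, so that $\sum_iw_i/w_T\le\sqrt{KT}+2T\le3s$. Hence there are at most $6s\log\chi$ replacements. Each round performs at most $T$ reductions, and each reduction evaluates $\Phi_w$ on $O(s^2)$ subsets of cardinality at most $2s$.

At termination, Lemmas~\ref{lem:exchange} and~\ref{lem:estimate} give $w_t(z_t(E_t)-z_t(S))\le(2\pi+1)tw_t+w_T/2$, which implies \eqref{eq:merge}. The last claim follows as in the proof of Theorem~\ref{thm:suff}, because $3e^{2\pi+5/2}<e^{10}$.
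\end{proof}

The subsets $S_t$ may come from branch-and-bound or from a heuristic. For a guarantee that needs no such input, we use the following result of \citet{Nikolov}; see also \citep{LiXie}. Given $C$ and $t$, a deterministic polynomial-time algorithm finds a subset $E$ of cardinality $t$ with
\begin{equation}\label{eq:nikolov}
\ldet(C[E,E])\ge\zplus(C,t,t;0)-t .
\end{equation}

\begin{corollary}[One rounding for all of the relaxations]\label{cor:round}
Using $s$ calls to Nikolov's algorithm and one run of the merging procedure, we can find a subset $S$ of cardinality $s$ such that
\[
z_t(S)\ \ge\ \zplus(C,s,t;\psi)-t\log(s/t)-9t,
\]
for all $t\le s$ and all $\psi\in[0,\lambda_{\min}(C)]$.
\end{corollary}

\begin{proof}
Take $T:=s$ and $v:=0$, so that $m_t=t$, and let $E_t$ satisfy \eqref{eq:nikolov}. If $x$ is feasible for \ref{DD}, then $\frac tsx$ is feasible for the relaxation with $s$ replaced by $t$. Also $\phi_t(\alpha y)=\phi_t(y)+t\log\alpha$ for $\alpha>0$. Together with the monotonicity of the bound in $\psi$, this gives
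\[
\zplus(C,s,t;\psi)\le\zplus(C,s,t;0)\le\zplus(C,t,t;0)+t\log(s/t).
\]
The result now follows from \eqref{eq:merge} and \eqref{eq:nikolov}, because $2\pi+\frac52<9$.
\end{proof}

The term $t\log(s/t)$ cannot be avoided, even by a subset that is allowed to depend on $t$.

\begin{example}
Let $n:=s+1$, $C:=\Diag(1,\ldots,1,\epsilon)$ and $\psi:=\epsilon\in(0,1)$. Then $z(C,s,t)=0$. Condition \eqref{eq:cert} holds, so $\zplus(C,s,t;\psi)=t\log\big(\frac st(1-\epsilon)+\epsilon\big)$. This tends to $t\log(s/t)$ as $\epsilon\to0$.\hfill$\clubsuit$
\end{example}

\section{Outlook}\label{sec:outlook}

We have determined the order of the price, but in general not its leading constant. For fixed $T$ and $s\to\infty$, Proposition~\ref{prop:large} places the limit points of $R(s,T,\infty)/H_T$ in $[1/e,e]$, and it would be interesting to close this gap. The constants in Theorems~\ref{thm:suff} and~\ref{thm:price} have not been optimized, and they are too large to be informative at the size of the usual benchmark instances. A computational study of the weighted objective and of the merging procedure remains to be done. Finally, our exchange step need not preserve linear side constraints, so the price for constrained \ref{GMESP} is open.

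\appendix
\section{A postponed proof}\label{sec:app}

\begin{proof}[Proof of Lemma~\ref{lem:estimate}]
As $v\in\mathcal{V}_T$\,, we have $tv_t\le1$, so that $m_t\le\max\{t,K\}\le s$. Moreover, $t+Ktv_t\le t+\lfloor Ktv_t\rfloor+1\le3m_t$\,.

Next, we show that, for every $m\ge1$,
\begin{equation}\label{eq:eta}
\eta(m)\le(2\pi+1)\,\theta,\qquad\text{where }\theta:=\min\big\{m/K,\ \sqrt{m/K}\big\}.
\end{equation}
Let $\kappa:=s-T=K-1$. As $\kappa+i\ge K$ for $i\ge1$, and $\log(1+y)\le\min\{y,\sqrt y\}$ for $y\ge0$, we have
\[
\sum_{i=1}^Tv_i\log\Big(1+\frac m{\kappa+i}\Big)\le\log\Big(1+\frac mK\Big)\le\theta .
\]
The function $y\mapsto y^{-1/2}\log(1+\frac m{\kappa+y})$ is positive and decreasing on $(0,\infty)$. Therefore
\begin{align*}
\sum_{i=1}^T\frac1{\sqrt i}\log\Big(1+\frac m{\kappa+i}\Big)
&\le\int_0^\infty\frac1{\sqrt y}\int_\kappa^{\kappa+m}\frac{du}{u+y}\,dy
=\int_\kappa^{\kappa+m}\frac\pi{\sqrt u}\,du\\
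&=\frac{2\pi m}{\sqrt{\kappa+m}+\sqrt\kappa}\le\frac{2\pi m}{\sqrt{\max\{K,m\}}}=2\pi\sqrt K\,\theta .
\end{align*}
Dividing the second estimate by $\sqrt K$ and adding the first, we obtain \eqref{eq:eta}.

Finally, take $m:=m_t$\,. If $m_t=t$, then $\theta\le\sqrt{t/K}\le tw_t$\,. Otherwise $m_t\le Ktv_t$\,, and $\theta\le tv_t\le tw_t$\,.
\end{proof}

\end{document}
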